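\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Worst-case efficiency of rank tests and e-tests of symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  The Pitman efficiency of Wilcoxon's test is never below $108/125=0.864$,
  and that of the normal scores test is never below $1$.
  We show that, as guarantees about sample sizes,
  both bounds are too optimistic by a factor of exactly four.
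  For every shift of every continuous symmetric distribution,
  Wilcoxon's e-test needs at most $\frac{125}{27}n+\frac92$ observations
  to match the e-power of Fisher's e-test with $n$ observations,
  and $\frac{125}{27}$ cannot be improved.
  The same factor of four appears for the usual notion of power,
  for all smooth increasing scores that start from zero.
  It disappears when the rank test is combined with the run test.
  This gives a signed-rank test and a signed-rank e-variable
  that are asymptotically at least as powerful as Fisher's,
  uniformly over all such alternatives.
\end{abstract}

\section{Introduction}

Rank tests owe much of their reputation to two theorems of the 1950s.
Hodges and Lehmann \cite{HL} proved that the Pitman efficiency of Wilcoxon's test
relative to the t-test is at least $108/125$,
and Chernoff and Savage \cite{CS} proved that for normal scores it is at least $1$.
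The theorems are often read as promises about sample sizes:
whatever the distribution, Wilcoxon's test costs at most $16\%$ more observations,
and normal scores cost nothing.
But Pitman's efficiency fixes the distribution before letting the sample size grow.
To make such a promise one has to take the worst distribution at a given sample size.

Vovk and Wang \cite{VW} carried Pitman's notion over to e-values
and computed the efficiency of three e-tests of symmetry under the Gaussian model.
They asked about other models, about non-local efficiency,
and about comparisons that go beyond the expected logarithm of the e-value.
Their e-power is defined at every sample size and every alternative,
and so it lets us ask directly how many observations ranks can lose.
This paper answers that question for shifts of arbitrary continuous symmetric distributions,
both for e-power and for the usual power.
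Our baseline is Fisher's permutation test \cite{Fisher},
which is exactly valid under symmetry
and is asymptotically equivalent to the t-test when the variance is finite \cite{Hoeffding}.
The worst-case efficiencies are as follows.
\begin{center}
\begin{tabular}{lcc}
  & Wilcoxon & normal scores\\ \hline
  distribution fixed first (classical) & $108/125$ & $1$\\
  uniformly over all distributions & $27/125$ & $1/4$\\
  uniformly over unimodal distributions & $\ge108/125$ & $\ge1$\\
  uniformly over all, run test added & $\ge108/125$ & $\ge1$
\end{tabular}
\end{center}

The tests are defined in Sect.~\ref{sec:tests},
and Sect.~\ref{sec:combs} describes the distributions responsible for the loss.
In Sect.~\ref{sec:Wilcoxon} we prove a non-asymptotic Hodges--Lehmann theorem for e-power.
It also gives the sharp lower bound for the Bahadur efficiency of Wilcoxon's test at fixed shifts.

After some preparation (Sect.~\ref{sec:ranks})
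we turn in Sect.~\ref{sec:uniform} to the usual power
and obtain the second and third rows of the table.
The last row is the topic of Sect.~\ref{sec:runs}.
The run test serves in \cite{VW} as an example of a test abandoned for its low efficiency,
but it detects every case in which the classical bounds fail.
Open questions are collected in Sect.~\ref{sec:conclusion}.

The classical bounds have many extensions (see, e.g., \cite{HSV,HS}),
in which the distribution is again fixed first.
Small-sample and Bahadur efficiencies have been computed for specific distributions
\cite{Klotz63,Klotz65}.
Worst-case results are known for alternatives separated from symmetry
in Kolmogorov's distance \cite{DT}
and for the variance approximation used in planning rank tests \cite{Phai}.
Recent work on estimating a centre of symmetry \cite{CV,WG}
is uniform over shape-constrained classes, up to constant or logarithmic factors.
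We are not aware of earlier sharp bounds on relative efficiency
that are uniform in both the distribution and the shift.

\section{Tests and e-tests of symmetry}
\label{sec:tests}

We observe $Z_i=X_i+\theta$, $i=1,\dots,n$,
where the $X_i$ are IID with a continuous distribution $P$ symmetric around $0$.
The null hypothesis is $\theta=0$,
and an \emph{alternative} is a pair $(P,\theta)$ with $\theta>0$.
No density or moments are assumed.
We write $X,X'$ for independent variables with distribution $P$, and $Z:=X+\theta$.
Let $s_k$ be the sign of the observation with the $k$th smallest magnitude.
Under the null hypothesis the $s_k$ are independent fair signs, independent of the magnitudes.

An \emph{e-variable} is a statistic $E\ge0$ with $\E E\le1$ under the null hypothesis.
Its \emph{e-power} at an alternative is $\E\log E$.
Set $L(x):=\log\cosh x$, so that $L(x)\le x^2/2$.
Up to parametrization, Fisher's and Wilcoxon's e-tests of \cite{VW} are the families
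\[
  E^{\mathrm F}_\lambda:=\prod_{i=1}^n e^{\lambda Z_i-L(\lambda Z_i)},
  \qquad
  E^{\mathrm W}_\lambda:=\prod_{k=1}^n e^{\lambda ks_k-L(\lambda k)},
  \qquad\lambda\ge0.
\]
(The first is optimal against Gaussian alternatives \cite{Koning}.)
The e-power of $E^{\mathrm F}_\lambda$ is $nF(\lambda)$, where
\[
  F(\lambda):=\lambda\theta-\E L(\lambda Z),
  \qquad
  F^*:=\sup_{\lambda\ge0}F(\lambda)\in[0,\log2].
\]

A \emph{score function} is a continuously differentiable $J:[0,1)\to\R$
with $J(0)=0$, $J'>0$, and $\int_0^1J^2=1$.
Wilcoxon's scores are $J(u)=\sqrt3u$,
and the normal scores are $J(u)=\Phi^{-1}((1+u)/2)$,
$\Phi$ being the standard Gaussian distribution function.
The \emph{$J$-test} rejects for large values of
\[
  T_n(J):=\frac1{\sqrt{n+1}}\sum_{k=1}^n s_kJ\Bigl(\frac k{n+1}\Bigr),
\]
whose null distribution tends to the standard Gaussian one.
\emph{Fisher's test} rejects for large values of $\sum_iZ_i$
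relative to its null distribution given the magnitudes.
Both tests are randomized to have exact level $\alpha$.

We also use $T_n(f)$ for other nondecreasing $f\ge0$.
Its null variance is at most $\int_0^1f^2$,
and it has the following standard property.

\begin{lemma}\label{lem:monotone}
  On samples with distinct nonzero magnitudes,
  $T_n(f)$ does not decrease when the observations are increased.
\end{lemma}
\begin{proof}
  At least $i$ of the $k$ observations largest in magnitude are positive
  if and only if the $i$th largest and the $(k-i+1)$th smallest observations have a positive sum.
  So each $s_{n-k+1}+\dots+s_n$ is monotone,
  and $T_n(f)$ is a nonnegative combination of these sums.
\end{proof}

\subsection*{The classical bounds}

Let $Y$ have a symmetric density $g$ with variance $\sigma_g^2<\infty$.
Let $H_g$ be the distribution function of $|Y|$, and set $I_g:=2g\circ H_g^{-1}$.
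Then $\int_0^u1/I_g\le H_g^{-1}(u)$.
Conversely, a positive function $I$ for which $u\mapsto\int_0^u1/I$ is square-integrable
equals $I_g$, where $g$ is defined by $H_g^{-1}(u):=\int_0^u1/I$.
Put
\[
  c_J(g):=\int_0^1J'I_g=4\int_0^\infty J'(H_g(y))g(y)^2\d y,
  \qquad
  e_J:=\inf_g\sigma_g^2c_J(g)^2.
\]
For regular $g$, the number $\sigma_g^2c_J(g)^2$ is the Pitman efficiency of the $J$-test,
and so $e_J$ is the classical worst case.

We have $e_J=108/125$ for Wilcoxon's scores and $e_J=1$ for the normal scores.
The usual proofs \cite{HL,GW} need no regularity.
Indeed, let $\sigma_g=1$.
In the first case $c_J(g)=\sqrt{12}\int g^2$,
and we apply the Cauchy--Schwarz inequality to $4\le\int(5-y^2)_+g(y)\d y$.
In the second case $1/J'(u)=\int_u^1J$, whence
$1/c_J(g)\le\int1/(J'I_g)\le\int JH_g^{-1}\le1$.
Equality holds for $g\propto(5-y^2)_+$ and for the Gaussian density, respectively.

\section{Combs}
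\label{sec:combs}

Let $Y$ have a bounded symmetric density $g$ with finite variance.
For $\theta\in(0,1)$ put $h:=2\theta+2\theta^2$.
Move $Y$ to the midpoint of the interval $[jh,(j+1)h)$, $j\in\mathbb Z$, that contains it,
and add independent noise uniform on $(-\theta^2,\theta^2)$.
The result $X$ is continuous and symmetric.
Its distribution and the shift $\theta$ form an alternative, the \emph{comb} of $g$.

Since $X-Y$ is symmetric and $|X-Y|\le3\theta$,
the sample mean hardly notices the change.
Ranks do.
For any alternative define
\[
  D:=\P(|X-X'|<2\theta)=\E\sign(Z_1+Z_2).
\]
The identity $\sum_kks_k=\sum_{i\le j}\sign(Z_i+Z_j)$ gives
\begin{equation}\label{eq:mean}
  \E\sum_{k=1}^nks_k=\binom n2D+n\P(|X|<\theta).
\end{equation}
For $g$ itself, $D\sim4\theta\int g^2$ as $\theta\to0$.
For the comb, $|X-X'|<2\theta$ holds only when both points lie in the same tooth.
With $p_j:=\int_{jh}^{(j+1)h}g$,
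convergence of histograms in $L^2$ therefore gives
\begin{equation}\label{eq:comb}
  D=\sum_{j\in\mathbb Z}p_j^2\sim2\theta\int g^2.
\end{equation}
The signal is halved, which costs a factor of four in the sample size.
Most of the work below goes into showing that nothing worse can happen.

\begin{remark}
  The noise may be given a smooth density, and $g$ may have bounded support.
  So neither qualitative smoothness nor moment conditions exclude combs.
  Lattices of span $2\theta$ also appear as the worst noise
  for binary-input channels in the work of Shamai and Verd\'u \cite{SV}.
\end{remark}

\section{Finite-sample efficiency of Wilcoxon's e-test}
\label{sec:Wilcoxon}

Fix an alternative and $\beta>0$.
As in \cite{VW}, let $n_{\mathrm F}$ and $n_{\mathrm W}$ be the smallest sample sizes
at which some member of the corresponding family has e-power at least $\beta$.

\begin{theorem}\label{thm:Wilcoxon}
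  For every alternative and every $\beta>0$,
  \[
    n_{\mathrm W}\le\frac{125}{27}\,n_{\mathrm F}+\frac92.
  \]
  For every $\beta>0$ there is a sequence of alternatives along which
  $n_{\mathrm F}\to\infty$ and $n_{\mathrm W}/n_{\mathrm F}\to125/27$.
\end{theorem}

The theorem rests on the following inequality, proved in the next subsection.

\begin{proposition}\label{prop:key}
  For every alternative, $F^*\le\frac{125}{72}D^2$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:Wilcoxon}]
  Let $v_n:=\sum_{k\le n}k^2$ and $n\ge4$.
  By \eqref{eq:mean} and $L(x)\le x^2/2$,
  the e-power of $E^{\mathrm W}_\lambda$ with $\lambda:=\binom n2D/v_n$ is at least
  \[
    \frac{\binom n2^2D^2}{2v_n}
    =\frac38D^2\frac{n(n-1)^2}{(n+1)(n+\frac12)}
    \ge\frac38D^2\Bigl(n-\frac72\Bigr)
    \ge\frac{27}{125}\Bigl(n-\frac72\Bigr)F^*.
  \]
  If $n_{\mathrm F}<\infty$, then $n_{\mathrm F}F^*\ge\beta$, and the first claim follows.

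  Now take the comb of $g\propto(5-y^2)_+$ and let $\theta\to0$.
  The concave functions $t\mapsto\theta^{-2}F(t\theta)$ converge to $t-t^2/2$,
  and so their maxima converge.
  Hence $F^*\sim\theta^2/2$ and $n_{\mathrm F}\sim2\beta/\theta^2$.
  By \eqref{eq:comb}, $D^2\sim\frac{36}{125}\theta^2$.
  Also $\P(|X|<\theta)=0$, so that the e-power of $E^{\mathrm W}_\lambda$
  at $\lambda=t/\sqrt{v_n}$ is
  \[
    t\binom n2\frac D{\sqrt{v_n}}-\sum_{k=1}^nL\Bigl(\frac{tk}{\sqrt{v_n}}\Bigr).
  \]
  For fixed $n$ its maximum over $t$ tends to $0$.
  If $n\to\infty$ and $nD^2\to c<\infty$, it converges to $t\sqrt{3c}/2-t^2/2$,
  and its maximum tends to $3c/8$.
  Therefore $n_{\mathrm W}\sim8\beta/(3D^2)\sim\frac{125}{27}n_{\mathrm F}$.
\end{proof}

\begin{remark}
  The same constant governs Bahadur efficiency.
  Suppose $\E|X|<\infty$.
  The G\"artner--Ellis theorem, applied conditionally on the magnitudes,
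  shows that Fisher's and Wilcoxon's p-values are almost surely
  $e^{-nF^*+o(n)}$ and $e^{-nW^*+o(n)}$, where
  \[
    W^*:=\sup_{\lambda\ge0}\Bigl(\frac{\lambda D}2-\int_0^1L(\lambda u)\d u\Bigr)
  \]
  (cf.\ \cite{Klotz65}; if $Z>0$ almost surely, both p-values are $2^{-n}$).
  We have $W^*\ge3D^2/8$, with asymptotic equality as $D\to0$.
  So the infimum of the Bahadur efficiency $W^*/F^*$
  over all such alternatives is exactly $27/125$.
\end{remark}

\subsection*{Proof of Proposition~\ref{prop:key}}

By rescaling, assume $\theta=1$.
Assume also $\E|X|<\infty$, as otherwise $F^*=0$.
By symmetry, $F(\lambda)=\E G(X)$ for the even concave function
\[
  G(x):=\lambda-\tfrac12L(\lambda(x+1))-\tfrac12L(\lambda(x-1)).
\]
Let $B_j$ be the sum of $G$ over the $j$ points $1-j,3-j,\dots,j-1$.
Then $B_{j+2}=B_j+2G(j+1)$ and
\begin{equation}\label{eq:B}
  \begin{aligned}
    B_1&=\lambda-L(\lambda),& B_3&=3\lambda-L(3\lambda)-2L(\lambda),\\
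    B_2&=2\lambda-L(2\lambda),& B_4&=4\lambda-L(4\lambda)-2L(2\lambda).
  \end{aligned}
\end{equation}

\begin{lemma}\label{lem:certificate}
  Suppose $\nu>0$ and $\phi_1,\phi_2,\ldots\ge0$ satisfy
  $B_j+j\nu\le\phi_1+\dots+\phi_j$ for all $j\ge1$, and $S:=\sum_k\phi_k^2<\infty$.
  Then
  \[
    F(\lambda)\le\frac{27S^2}{256\nu^3}D^2.
  \]
\end{lemma}
\begin{proof}
  For a finitely supported probability measure $\mu$, not necessarily symmetric,
  put $D(\mu):=(\mu\times\mu)\{|x-x'|<2\}$.
  We claim that
  \begin{equation}\label{eq:MS}
    \int G\d\mu+\nu-\sqrt{SD(\mu)}\le0.
  \end{equation}
  We use the mass-moving argument of Motzkin and Straus \cite{MS}.
  When mass is moved between two atoms less than $2$ apart,
  both $\int G\d\mu$ and $D(\mu)$ change affinely.
  The left-hand side of \eqref{eq:MS} is thus convex in the amount moved,
  and one of the two atoms can be emptied without decreasing it.
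  So we may assume that the atoms are at least $2$ apart.
  If their masses are $w_1\ge w_2\ge\cdots$, then $D(\mu)=\sum_kw_k^2$.

  For any $j$ atoms $x_1<\dots<x_j$, concavity and evenness give
  \[
    G(x_k)+G(x_{j+1-k})\le2G\Bigl(\frac{x_{j+1-k}-x_k}2\Bigr)\le2G(j+1-2k),
  \]
  and so $\sum_kG(x_k)\le B_j$.
  Summation by parts now proves \eqref{eq:MS}:
  \[
    \int G\d\mu+\nu\le\sum_j(w_j-w_{j+1})(B_j+j\nu)\le\sum_kw_k\phi_k\le\sqrt{SD(\mu)}.
  \]
  Applying \eqref{eq:MS} to empirical measures of samples from $P$
  and using the law of large numbers, we get $F(\lambda)\le\sqrt{SD}-\nu$.
  It remains to use $t-1\le27t^4/256$ with $t:=\sqrt{SD}/\nu$.
\end{proof}

\emph{Small $\lambda$.}
Let $0<\lambda\le0.3$, $c:=\cosh\lambda$, and $b:=\lambda/c$.
Since $|\sinh t|/c\ge|\sinh(t/c)|$,
\[
  G(x)=G(0)-\frac12\log\Bigl(1+\frac{\sinh^2\lambda x}{c^2}\Bigr)\le G(0)-L(bx).
\]
Put $\gamma:=G(0)+b^2/6$, $\nu:=3\gamma/2$, $a:=5\gamma/2$, and $\phi(y):=(a-L(by))_+$.
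As $L''\le1$, the average of $L(by)$ over $y\in[x-1,x+1]$ is at most $L(bx)+b^2/6$.
Hence $G(x)+\nu\le\frac12\int_{x-1}^{x+1}\phi$,
and Lemma~\ref{lem:certificate} applies with $\phi_k:=\int_{k-1}^k\phi$.

In our range, $c\le1+0.504\lambda^2$ and
$L(\lambda)\ge\lambda^2/2-\lambda^4/12\ge0.492\lambda^2$.
Therefore
\[
  \gamma\le\lambda-0.325\lambda^2,
  \qquad
  \gamma/b\le(1+0.504\lambda^2)(1-0.492\lambda)+\lambda/6.
\]
It follows that $a\le3/4$ and
\begin{equation}\label{eq:small}
  \frac\gamma b+\frac{3\gamma}{14}
  \le1-\lambda(0.110-0.435\lambda+0.247\lambda^2)\le1,
\end{equation}
the quadratic being decreasing on $[0,0.3]$ and positive at $0.3$.

The function $(3+t^2)\sinh t-3t\cosh t$ has nonnegative Taylor coefficients.
So $\tanh t\ge3t/(3+t^2)$ for $t\ge0$, and $L(t)\ge\frac32\log(1+t^2/3)$.
By convexity, $(e^x-1)/x\le1+3x/5$ on $(0,1/2]$.
For $0\le v\le3/4$ we obtain
$L^{-1}(v)^2\le3(e^{2v/3}-1)\le2v(1+v/5)^2$.
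Consequently,
\[
  S\le\int_0^\infty\phi^2
  =\frac2b\int_0^a(a-v)L^{-1}(v)\d v
  \le\frac{8\sqrt2}{15b}a^{5/2}\Bigl(1+\frac{3a}{35}\Bigr).
\]
Lemma~\ref{lem:certificate} and \eqref{eq:small} give
\[
  F(\lambda)\le\frac{125}{72}\Bigl(\frac\gamma b\Bigr)^2\Bigl(1+\frac{3\gamma}{14}\Bigr)^2D^2
  \le\frac{125}{72}D^2.
\]

\emph{Three more applications of the lemma.}
If $G(m)\le-\nu$, the recursion for $B_j$ shows that
the hypothesis of Lemma~\ref{lem:certificate} needs checking only for $j\le m$.
We have $G(4)<-0.50$ for $\lambda=0.38$, $G(3)<-0.73$ for $\lambda=0.7$,
and $G(3)\le\log2-2\lambda<-1.3$ for $\lambda\ge1$.
The following table is obtained from \eqref{eq:B}.
Its last row uses $t-L(t)\le\log2$ and $L(\lambda)\ge L(1)$,
and unlisted $\phi_k$ are $0$.
\begin{center}\small
\begin{tabular}{cllll}
  $\lambda$ & upper bounds on $B_1,B_2,\dots$ & $\nu$ & $\phi_1,\phi_2,\dots$ & $F(\lambda)/D^2$\\ \hline
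  $0.38$ & $0.310,\,0.496,\,0.455,\,0.118$ & $0.45$ & $0.760,\,0.636,\,0.409,\,0.113$ & $\le1.57$\\
  $0.7$ & $0.473,\,0.635,\,0.224$ & $0.7$ & $1.173,\,0.862,\,0.289$ & $\le1.50$\\
  $\ge1$ & $0.694,\,0.694,\,-0.174$ & $1.1$ & $1.794,\,1.100,\,0.232$ & $\le1.60$
\end{tabular}
\end{center}

\emph{Interpolation.}
Since $1.60<125/72$, it remains to consider the case
where $F$ attains its maximum at some $\lambda^*\in[0.3,1]$.
The derivative $F'(\lambda)=1-\E(|Z|\tanh(\lambda|Z|))$ is convex and vanishes at $\lambda^*$.
So $k(\lambda):=F'(\lambda)/(\lambda^*-\lambda)$ is nonincreasing, and hence so is
\[
  \frac{F^*-F(\lambda)}{(\lambda^*-\lambda)^2}
  =\int_0^1t\,k\bigl(\lambda^*+t(\lambda-\lambda^*)\bigr)\d t.
\]
Comparing with $\lambda=0$, we get $F(\lambda)\ge(1-(\lambda/\lambda^*-1)^2)F^*$.
Take $\lambda:=0.38$ if $\lambda^*\le0.54$ and $\lambda:=0.7$ otherwise.
Then $|\lambda/\lambda^*-1|\le0.3$, and
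$F^*\le\frac{1.57}{0.91}D^2\le\frac{125}{72}D^2$.
\qed

\section{Signed ranks under arbitrary alternatives}
\label{sec:ranks}

Combs are not contiguous to the null hypothesis,
and so we need a description of signed ranks that does not rely on local asymptotic normality.
Let $H$ be the distribution function of $|Z|$, so that $U:=H(|Z|)$ is uniform.
Define $r(u):=\E(\sign Z\mid U=u)$ on $[0,1]$, $r:=0$ elsewhere, and
\[
  A(u):=\int_u^\infty r,
  \qquad
  q:=\max A,
  \qquad
  \omega(\ell):=\|A(\cdot+\ell)-A\|_{L^2(\R)}.
\]
The function $A$ is $1$-Lipschitz, $\omega$ is subadditive,
and $\omega(\ell)\le\ell\|r\|_2\le\ell$.
The symmetry of $X$ gives
\begin{equation}\label{eq:A}
  A(H(m))=\P(Z>m)-\P(Z<-m)=\P(|X-m|<\theta)\ge0,\qquad m\ge0.
\end{equation}

Let $u_j:=H(2j\theta)$, $j\ge0$.
The \emph{cells} $[u_j,u_{j+1})$ partition $[0,1)$.
Splitting the event $2j\theta<|Z|\le(2j+2)\theta$ according to the sign of $Z$
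and using \eqref{eq:A}, we find
\[
  \Delta_j:=u_{j+1}-u_j=A(u_j)+A(u_{j+1}).
\]
The Lipschitz property, used from both ends of the cell, now gives
\begin{equation}\label{eq:V}
  A(u)\ge|u-u_j-A(u_j)|,\qquad u_j\le u\le u_{j+1}.
\end{equation}
The average of $A$ over the cell is therefore at least $\Delta_j/4$,
whereas it would be $\Delta_j/2$ if $A$ were constant there.
This is the general form of the factor $1/2$ seen in \eqref{eq:comb}.

Call a sequence of alternatives \emph{convergent} if $\theta\to0$, $q$ converges,
and the law of $|X|$ converges weakly on the compact space $[0,\infty]$ to some $\mu$.
Its \emph{scale} is $(\int x^2\d\mu)^{1/2}\in[0,\infty]$.
Every sequence with $\theta\to0$ has a convergent subsequence.
We suppress the index of the sequence.

To truncate a score function, define $J_\eps$ by $J_\eps(0):=0$ and $J'_\eps:=J'\chi_\eps$,
where $\chi_\eps$ is $1$ on $[0,1-\eps]$, $0$ on $[1-\eps/2,1]$, and linear in between.
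By Lemma~\ref{lem:monotone},
\begin{equation}\label{eq:truncation}
  T_N(J)\ge T_N(J_\eps)+T^0_N(J-J_\eps),
\end{equation}
where $T_N^0$ is computed from $X_1,\dots,X_N$.
The last term has mean $0$ and variance at most $\int(J-J_\eps)^2$,
which tends to $0$ with $\eps$.
The \emph{drift} of a sequence of alternatives is
\[
  d:=\lim_{\eps\downarrow0}\liminf\frac1\theta\int_0^1J'_\eps A.
\]

\begin{lemma}\label{lem:drift}
  Consider a convergent sequence of scale at most $\sigma\in(0,\infty)$.
  Then $d\ge\sqrt{e_J}/(2\sigma)$.
  Moreover, $d\ge\sqrt{e_J}/\sigma$ if the distributions $P$ are unimodal or if
  \begin{equation}\label{eq:smooth}
    \omega(t\theta)=o(\theta)\quad\text{for every $t>0$}.
  \end{equation}
  If $\lim q>0$, then $\liminf\int J_\eps'A>0$ for small $\eps$.
\end{lemma}
\begin{proof}
  Since $A(1)=0$, we have $A\ge q/2$ on a subinterval of $[0,1-q/2]$ of length $q/2$.
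  This proves the last claim, and in that case $d=\infty$.
  Assume from now on that $q\to0$.

  Let $I:=\Delta_j/(2\theta)$ on the $j$th cell.
  Each nonempty cell contributes $2\theta$ to $\int1/I$,
  and so $\int_0^u1/I\le H^{-1}(u)+2\theta$.
  Fix $K>0$.
  Let $\tilde I(u)$ be $\min(I(u),K(1-u))$ for $u\le1-\eps$ and $K(1-u)$ otherwise.
  Then
  \[
    \int_0^u\frac1{\tilde I}\le H^{-1}(\min(u,1-\eps))+2\theta+\frac1K\log\frac1{1-u}.
  \]
  As $\mu\{\infty\}=0$, the quantiles $H^{-1}(1-\eps)$ are bounded by some $M$.
  The $L^2$ norm of the first term is thus at most
  $(\E\min(|Z|,M)^2)^{1/2}\le\sigma+o(1)$.
  So $\tilde I=I_g$ for a density with $\sigma_g\le\sigma+\sqrt2/K+o(1)$,
  and the definition of $e_J$ gives
  \begin{equation}\label{eq:classical}
    \liminf\int_0^1J'_\eps\min(I,K)
    \ge\frac{\sqrt{e_J}}{\sigma+\sqrt2/K}-K\int_{1-\eps}^1J'(u)(1-u)\d u.
  \end{equation}
  The last term vanishes as $\eps\to0$, because $\int_0^1J'(u)(1-u)\d u=\int_0^1J<\infty$.

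  By \eqref{eq:V}, the average of $A$ over a cell is at least $\frac\theta2\min(I,K)$.
  The cells have length at most $2q\to0$, and $J_\eps'$ is uniformly continuous.
  Hence
  \[
    \frac1\theta\int J_\eps'A\ge\frac12\int J'_\eps\min(I,K)-o(1).
  \]
  Letting $\eps\to0$ and then $K\to\infty$ in \eqref{eq:classical} proves the first claim.

  Now assume \eqref{eq:smooth} and put $A^*(u):=\max_{|t|\le2K}A(u+t\theta)$.
  This window meets the cell of $u$ in an interval of length at least $\min(\Delta_j,2K\theta)$.
  So $A^*\ge\theta\min(I,K)$ by \eqref{eq:V}.
  If $\{t_i\}$ is a finite $\kappa$-net of $[-2K,2K]$, then
  \[
    \int_0^1(A^*-A)\le\kappa\theta+\sum_i\omega(|t_i|\theta)=\kappa\theta+o(\theta).
  \]
  As $\kappa>0$ is arbitrary,
  $\theta^{-1}\int J'_\eps A\ge\int J_\eps'\min(I,K)-o(1)$,
  and \eqref{eq:classical} gives $d\ge\sqrt{e_J}/\sigma$.

  Finally, if $P$ is unimodal, then $A$ is nonincreasing by \eqref{eq:A}.
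  So $0\le r\le1$ and $\|r\|_2^2\le A(0)\to0$, which implies \eqref{eq:smooth}.
\end{proof}

The next lemma is a version of the expansion used by Chernoff and Savage \cite{CS}.

\begin{lemma}\label{lem:normal}
  Write $T_N(J_\eps)=\sqrt N\int_0^1J_\eps'A+\xi$.
  Then $\E|\xi|$ is bounded by a constant depending only on $J_\eps$.
  If $N\to\infty$ and $q\to0$,
  then $\xi$ is asymptotically Gaussian with mean $0$ and variance $\int J_\eps^2$.
\end{lemma}
\begin{proof}
  Let $\hat H$ be the empirical distribution function of $U_i:=H(|Z_i|)$, and let
  $\zeta(u):=\sqrt N\bigl(J_\eps(\frac N{N+1}\hat H(u))-J_\eps(u)\bigr)$.
  Up to $O(N^{-1/2})$,
  \[
    T_N(J_\eps)=\frac1{\sqrt N}\sum_i\sign(Z_i)J_\eps(U_i)+\frac1N\sum_i\sign(Z_i)\zeta(U_i).
  \]
  The terms of the first sum are IID and bounded,
  with mean $\int J_\eps r=\int J'_\eps A=O(q)$ and second moment $\int J_\eps^2$.
  Also $\E\sup|\zeta|$ is bounded, by the Dvoretzky--Kiefer--Wolfowitz inequality.
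  This proves the first claim.

  For the second claim we must show that the last term tends to $0$ in probability.
  By Donsker's theorem, $\zeta$ converges in law to a continuous process.
  So, with probability close to $1$,
  it is uniformly close to a bounded step function on a sufficiently fine fixed grid.
  For each interval $C$ of the grid,
  $N^{-1}\sum_i\sign(Z_i)1_{\{U_i\in C\}}$ has mean at most $q$ in absolute value
  and variance at most $1/N$, and so tends to $0$.
\end{proof}

\section{Uniform efficiency of linear signed-rank tests}
\label{sec:uniform}

Fix a level $\alpha$ and a power $\tau$ with $0<\alpha<\tau<1$.
Put $z:=\Phi^{-1}(1-\alpha)$ and $\delta:=z+\Phi^{-1}(\tau)>0$.
Consider all alternatives at which Fisher's test with $n$ observations has power at least $\tau$.
For $\rho>0$, let $\Pi_n(\rho)$ be the infimum, over these alternatives,
of the power of the $J$-test with $N:=\lceil\rho n\rceil$ observations.

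\begin{theorem}\label{thm:quarter}
  For every score function $J$ and every $\rho>0$,
  \[
    \lim_{n\to\infty}\Pi_n(\rho)=\Phi\Bigl(\delta\sqrt{\rho e_J/4}-z\Bigr).
  \]
  If the infimum is restricted to unimodal $P$, then
  $\liminf_n\Pi_n(\rho)\ge\Phi(\delta\sqrt{\rho e_J}-z)$.
\end{theorem}

The limit reaches $\tau$ at $\rho=4/e_J$, whatever $\alpha$ and $\tau$.
In this sense the worst-case efficiency is $e_J/4$.
For example, let $\alpha=5\%$, $\tau=80\%$, and $\rho=1$.
The classical bounds suggest a power of at least $74\%$ for Wilcoxon's test
and $80\%$ for normal scores.
The true limits are about $31\%$ and $34\%$.

We first show that Fisher's test cannot be powerful unless the scale is small.

\begin{lemma}\label{lem:Fisher}
  Consider a convergent sequence with $\theta=n^{-1/2}$
  along which Fisher's test with $n$ observations has power at least $\tau$.
  Its scale is at most $1/\delta$.
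\end{lemma}
\begin{proof}
  Let $V:=n^{-1/2}\sum_iX_i$, and let $\P^*$ denote probability given $|X_1|,\dots,|X_n|$.
  Let $\eta_i$ be new independent fair signs.
  The test can reject only if, given the data, the event
  \[
    n^{-1/2}\sum_i\eta_iX_i+n^{-1}\sum_i\eta_i>V+1
  \]
  has probability at most $\alpha$.
  The first term has the law of $V$ under $\P^*$,
  and the second is below $-n^{-1/4}$ with probability at most $n^{-1/2}$.
  Let $t$ be the least number with $\P^*(V>t)\le\alpha+n^{-1/2}$.
  Then rejection implies $V\ge t-1-n^{-1/4}$.

  Suppose $p:=\mu\{\infty\}>0$.
  For each $M$, with probability tending to $1$, at least $pn/2$ of the $|X_i|$ exceed $M$.
  Erd\H os's inequality \cite{Erdos} says that a randomly signed sum
  with $m$ terms larger than $M$
  falls in a given interval of length $M$ with probability at most
  $2^{-m}\binom m{\lfloor m/2\rfloor}\le m^{-1/2}$.
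  So $\P^*(t-2\le V\le t)\le(2\sqrt n/M+1)(pn/2)^{-1/2}$.
  As $M$ is arbitrary, the power is at most $\alpha+o(1)$, a contradiction.

  Thus $\mu\{\infty\}=0$.
  Take $M$ with $\mu\{M\}=0$ and $\sigma_M^2:=\int_{[0,M]}x^2\d\mu>0$
  (if there is none, the scale is $0$).
  Write $V=V_1+V_2$, where $V_1$ contains the terms with $|X_i|\le M$.
  Under $\P^*$ the two parts are independent.
  By the Berry--Esseen theorem,
  replacing $V_1$ by an independent centred Gaussian variable of variance $\sigma_M^2$
  changes the $\P^*$-probabilities of half-lines uniformly by $o(1)$ in probability.
  After this replacement, the Neyman--Pearson lemma for a Gaussian shift applies and gives
  \[
    \P^*(V\ge t-1-n^{-1/4})\le\Phi(1/\sigma_M-z)+o(1)
  \]
  in probability.
  Hence $\sigma_M\le1/\delta$, and we let $M\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quarter}]
  \emph{Lower bounds.}
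  Take alternatives that attain $\liminf\Pi_n(\rho)$ along a subsequence.
  Both tests are scale-invariant,
  and so we may assume that $\theta=n^{-1/2}$ and that the sequence is convergent.
  By Lemma~\ref{lem:Fisher} its scale is at most $1/\delta$.
  We have $\sqrt N\theta\to\sqrt\rho$, and the critical value of the $J$-test tends to $z$.
  Apply \eqref{eq:truncation} and Lemma~\ref{lem:normal}.
  If $\lim q>0$, the power tends to $1$ by the last claim of Lemma~\ref{lem:drift}.
  If $q\to0$, letting $\eps\to0$ shows that
  its lower limit is at least $\Phi(\sqrt\rho\,d-z)$.
  Lemma~\ref{lem:drift} now gives both lower bounds.

  \emph{Upper bound.}
  Choose $g$ with $\sigma_gc_J(g)$ close to $\sqrt{e_J}$.
  Replacing $I_g(u)$ by $\min(I_g(u),K(1-u))$ does not increase $c_J(g)$
  and increases $\sigma_g$ by at most $\sqrt2/K$.
  After this replacement and a rescaling,
  we may assume that $I_g(u)\le K(1-u)$ for some $K$,
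  that $H_g^{-1}(u)=\int_0^u1/I_g$,
  and that $\sigma_g$ is slightly below $1/\delta$.
  Then $g$ is bounded, and $c_J(g)$ is as close to $\delta\sqrt{e_J}$ as we wish.

  Take the comb of $g$ with $\theta=n^{-1/2}$.
  In probability,
  \[
    n^{-1/2}\sum_i(Z_i-Y_i)\to1,
    \qquad
    n^{-1}\sum_iZ_i^2\to\sigma_g^2,
    \qquad
    n^{-1/2}\max_i|Z_i|\to0.
  \]
  By the central limit theorem, applied to $\sum_i Z_i$ and to its sign-flip distribution,
  the power of Fisher's test tends to $\Phi(1/\sigma_g-z)>\tau$.

  For $j\ge0$, the magnitudes $|Z|$ in $[jh,(j+1)h)$ consist of
  a negative tooth of mass $p_j$ followed by a positive tooth of mass $p_j$.
  So on $[H_g(jh),H_g((j+1)h)]$ the graph of $A$ is a triangle of height $p_j$ and area $p_j^2$.
  Therefore $q\to0$ and
  \[
    \frac1\theta\int J_\eps'A
    =\frac1\theta\sum_{j\ge0}\bigl(J_\eps'(H_g(jh))+o(1)\bigr)p_j^2
    \to2\int_0^\infty J'_\eps(H_g)g^2\le\frac{c_J(g)}2.
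  \]

  It remains to bound $T_N(J-J_\eps)$ from above.
  The map $\Lambda(y):=-\sign(y)\log(1-H_g(|y|))$ is odd, strictly increasing, and $K$-Lipschitz.
  It preserves signs and ranks,
  $\Lambda(Y_i)$ is standard Laplace,
  and $\Lambda(Z_i)\le\Lambda(Y_i)+4K\theta$.
  By Lemma~\ref{lem:monotone},
  $T_N(J-J_\eps)$ is at most its value on a Laplace sample shifted by $4K\theta$.
  The likelihood ratio of that sample to the unshifted one
  has second moment at most $(1+(e^{4K\theta}-1)^2)^N=O(1)$.
  By the Cauchy--Schwarz inequality,
  $\E(T_N(J-J_\eps))_+=O(\|J-J_\eps\|_2)$ uniformly in $n$.
  Applying Lemma~\ref{lem:normal} and letting $\eps\to0$,
  we see that the upper limit of the power is at most $\Phi(\sqrt\rho\,c_J(g)/2-z)$.
\end{proof}

\begin{remark}
  On these combs the t-test has the same limiting power as Fisher's test.
  So the classical bounds fail to be uniform for their original baseline as well.
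\end{remark}

\section{The run test restores the classical bounds}
\label{sec:runs}

Under a comb, equal signs cluster in the sequence $s_1,\dots,s_N$.
This suggests the statistic
\[
  R_N:=\sum_{k=1}^{N-1}s_ks_{k+1},
\]
which is large when there are few runs.
It defines the one-sample version \cite{McW} of the run test of Wald and Wolfowitz \cite{WW},
whose Pitman efficiency is zero \cite{Mood}.
Under the null hypothesis $R_N$ is a sum of $N-1$ independent fair signs,
and so $\P(R_N\ge N^{3/4})\le e^{-\sqrt N/2}$.
The following lemma shows that $R_N$ detects every failure of \eqref{eq:smooth}.

\begin{lemma}\label{lem:runs}
  There is an absolute constant $C$ such that, for every alternative, $N\ge4$, and $\ell>0$,
  we have $\E R_N\ge0$, $\operatorname{Var}R_N\le CN$, and
  \[
    \omega(\ell)\le C\ell\sqrt{\E R_N/N}+1/N.
  \]
\end{lemma}
\begin{proof}
  Changing one observation changes the number of runs by at most $2$, and $R_N$ by at most $4$.
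  The variance bound follows from the Efron--Stein inequality.

  Two observations with $U$-values $u$ and $v$ have adjacent ranks
  with probability $(1-|u-v|)^{N-2}$.
  As in P\'olya's criterion, this kernel is a mixture of triangular ones:
  \[
    (1-t)^{N-2}=(N-2)(N-3)\int_0^1(\ell-t)_+(1-\ell)^{N-4}\d\ell,\qquad0\le t\le1.
  \]
  Since $\iint r(u)r(v)(\ell-|u-v|)_+\d u\d v=\omega(\ell)^2$, we obtain
  \[
    \E R_N=\binom N2(N-2)(N-3)\int_0^1\omega(\ell)^2(1-\ell)^{N-4}\d\ell.
  \]
  Hence $\E R_N\ge0$,
  and some $\ell_0\in[\frac1{2N},\frac1N]$ satisfies $\omega(\ell_0)^2=O(\E R_N/N^3)$.
  By subadditivity, $\omega(\ell)\le(\ell/\ell_0)\omega(\ell_0)+\ell_0$.
\end{proof}

For $N$ so large that $e^{-\sqrt N/2}<\alpha$, let the \emph{augmented $J$-test} reject
if $R_N\ge N^{3/4}$ or if the $J$-test of level $\alpha-e^{-\sqrt N/2}$ rejects.
It depends only on signs and ranks, and its level is at most $\alpha$.

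\begin{theorem}\label{thm:runs}
  For the augmented $J$-test, with the infimum taken over all distributions $P$,
  \[
    \liminf_{n\to\infty}\Pi_n(\rho)\ge\Phi\bigl(\delta\sqrt{\rho e_J}-z\bigr).
  \]
  In particular, there are $\kappa_n\to0$, depending only on $\alpha$,
  such that with $n$ observations and at every alternative
  the power of the augmented normal scores test is at least that of Fisher's test minus $\kappa_n$.
\end{theorem}
\begin{proof}
  Proceed as for the lower bounds in Theorem~\ref{thm:quarter},
  assuming also that $\E R_N/N$ converges.
  If the limit is positive, then $\P(R_N\ge N^{3/4})\to1$ by the variance bound.
  If it is zero, Lemma~\ref{lem:runs} gives \eqref{eq:smooth}, because $N\theta\to\infty$.
  Then $d\ge\delta\sqrt{e_J}$ by Lemma~\ref{lem:drift}, and the first claim follows.

  For the normal scores and $\rho=1$ the bound equals $\tau$, for every $\tau\in(\alpha,1)$.
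  By Lemma~\ref{lem:monotone} the power is never below $\alpha-e^{-\sqrt n/2}$.
  Applying the bound to a fine finite grid of values of $\tau$ gives the second claim.
\end{proof}

\subsection*{One e-variable for all alternatives}

The e-tests of \cite{VW} are families whose parameter is tuned to the alternative.
We now construct a single signed-rank e-variable
that competes with the best-tuned member of Fisher's family,
at local and non-local alternatives alike.

Let $J$ be the normal score function.
Let $f_1,f_2,\dots$ list the polynomials with rational coefficients that map $[0,1]$ into $(-1,1)$.
Put $\Psi(v):=\sum_{k\ge1}e^{kv-k^2/2}/(k(k+1))$ and
\begin{equation}\label{eq:E}
  E_n:=\frac13\Psi(T_n(J))+\frac13\Psi\Bigl(\frac{R_n}{\sqrt n}\Bigr)
  +\frac13\sum_{j\ge1}2^{-j}\prod_{k=1}^n\bigl(1+s_kf_j(k/n)\bigr).
\end{equation}
Under the null hypothesis each product has mean $1$,
and both arguments of $\Psi$ are weighted sums of independent fair signs with variance at most $1$.
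As $L(x)\le x^2/2$, it follows that $E_n$ is an e-variable.

\begin{theorem}\label{thm:single}
  For every $\kappa>0$ there is $\beta_0$ such that,
  for every $n$ and every alternative with $nF^*\ge\beta_0$,
  \[
    \E\log E_n\ge(1-\kappa)\sup_{\lambda\ge0}\E\log E^{\mathrm F}_\lambda.
  \]
\end{theorem}
\begin{proof}
  Take any sequence of sample sizes and alternatives with $nF^*\to\infty$; then $n\to\infty$.
  It suffices to find a subsequence along which $\liminf\E\log E_n/(nF^*)\ge1$.
  We may assume that $F^*$ converges.

  \emph{Case 1: $F^*\to0$.}
  Rescale so that $\theta^2=2F^*$; then $\theta\to0$ and $n\theta^2\to\infty$.
  Pass to a convergent subsequence along which $\E R_n/n$ also converges.
  For finite $M$,
  \[
    \frac{F(t\theta)}{\theta^2}
    \le t-\frac{\E L(t\theta\min(|Z|,M))}{\theta^2}
    \to t-\frac{t^2}2\int\min(x,M)^2\d\mu.
  \]
  The left-hand side has supremum $1/2$ over $t\ge0$, and the middle expression is concave in $t$.
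  So the last integral is at most $1$, and the scale is at most $1$.

  For any statistic $V$ with $\E V\to\infty$,
  keeping only the term $k=\lceil\E V\rceil$ of $\Psi$ gives
  $\E\log\Psi(V)\ge(1-o(1))(\E V)^2/2$.
  If $\lim\E R_n/n>0$, the second term of \eqref{eq:E}
  therefore has e-power at least a positive multiple of $n$, whereas $nF^*=o(n)$.
  Otherwise Lemmas~\ref{lem:runs} and~\ref{lem:drift} give $d\ge1$.
  By \eqref{eq:truncation} and Lemma~\ref{lem:normal},
  $\E T_n(J)\ge(1-o(1))\sqrt n\,\theta$.
  The first term of \eqref{eq:E} then has e-power at least $(1-o(1))n\theta^2/2=(1-o(1))nF^*$.

  \emph{Case 2: $F^*\to F_\infty>0$.}
  Choose $\lambda$ with $F(\lambda)=F^*-o(1)$, and put $b(u):=\tanh(\lambda H^{-1}(u))$.
  Then $F(\lambda)=\int_0^1\Gamma(b,r)$, where
  \[
    \Gamma(b,r):=\frac{1+r}2\log(1+b)+\frac{1-r}2\log(1-b).
  \]
  The functions $b$ are monotone and bounded.
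  Along a subsequence, $b\to b_\infty$ almost everywhere by Helly's theorem,
  and $r\to r_\infty$ weakly in $L^2$.
  The function $\Gamma$ is affine in $r$, concave in $b$, and zero at $b=0$.
  So, for $\eps\in(0,1)$,
  \[
    \int\Gamma((1-\eps)b_\infty,r_\infty)=\lim\int\Gamma((1-\eps)b,r)\ge(1-\eps)F_\infty.
  \]
  Approximating $(1-\eps)b_\infty$ in $L^1$ by polynomials bounded by $1-\eps/2$,
  we find a fixed $j$ with $\int\Gamma(f_j,r_\infty)\ge(1-2\eps)F_\infty$.
  The ranks divided by $n$ are uniformly close to the $U_i$, by the Glivenko--Cantelli theorem.
  Hence
  \[
    \frac1n\E\sum_k\log\bigl(1+s_kf_j(k/n)\bigr)
    =\int\Gamma(f_j,r)+o(1)\to\int\Gamma(f_j,r_\infty).
  \]
  As $\eps$ is arbitrary, the third term of \eqref{eq:E} has e-power at least $(1-o(1))nF^*$.
\end{proof}

\begin{remark}
  Case~2 is close in spirit to H\'ajek's theorem \cite{Hajek}
  that ranks are sufficient in Bahadur's sense at a fixed alternative.
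  The new difficulty is in Case~1,
  where the distribution may oscillate on the scale of the shift.
\end{remark}

\section{Directions of further research}
\label{sec:conclusion}

Three questions are left open by our arguments.

\subsection*{Unimodal distributions at fixed shifts}

For unimodal distributions we have recovered the constant $108/125$ only in a limit,
albeit a uniform one.
We do not know whether $W^*\ge\frac{108}{125}F^*$ at every unimodal alternative.

\subsection*{Rates of convergence}

Theorem~\ref{thm:Wilcoxon} is explicit,
but the other three theorems are proved by compactness and give no rates.
It would be useful to know the best possible order of $\kappa_n$ in Theorem~\ref{thm:runs},
and the smallest additive loss of e-power that a signed-rank e-variable
can guarantee relative to Fisher's family.

\subsection*{Two samples}

A comb whose teeth are slightly more than $\theta$ apart
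halves the drift of the Mann--Whitney statistic, by the computation in \eqref{eq:comb}.
We expect the results of Sects.~\ref{sec:uniform}--\ref{sec:runs}
to carry over to two samples with the same constants.
For unequal sample sizes, an analogue of Proposition~\ref{prop:key} would need a new argument.

\end{document}
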